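\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hr}{\hat\rho}

\title{The optimal single-copy exponent for general\\ non-linear quantum observables of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
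\maketitle

\begin{abstract}
A polynomial property of a $d$-dimensional state can be written as $\Tr(W\rho^{\otimes t})$.
If $W$ is bounded, a device that measures $t$ copies jointly estimates it at a cost independent of $d$.
For devices that measure one copy at a time, the optimal cost is known for special families such as $\Tr(O\rho^2)$ and the state moments, while classical shadows handle a general $W$ with $\cO(d)$ copies.
We determine the worst-case exponent for every fixed $t\ge2$.
For any known $W$ with $\|W\|_\infty\le1$, an adaptive single-copy protocol reaches additive error $\varepsilon$ on every state using
$d^{o(1)}\max\{d^{1-1/t}\varepsilon^{-2/t},\varepsilon^{-2}\}$ copies.
For large $d$ and all $\varepsilon$ below a constant depending on $t$, some $W$ requires this many copies, up to the factor $d^{o(1)}$.
The protocol uses its data to replace $W$ by an ordinary one-copy observable, which it then measures.
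The upper bound also holds when the $t$ states are different and belong to laboratories that communicate classically.
Our results concern sample complexity only: we give no efficient circuits or post-processing.
\end{abstract}

\section{Introduction}

Many quantities of interest in quantum experiments are polynomials in the density matrix.
Examples include the purity, the expectation values used in virtual cooling and error mitigation~\cite{Cotler,Huggins}, and the partial-transpose moments used to detect entanglement~\cite{ElbenPT}.
Each of them has the form
\begin{equation}\label{eq:target}
 f(\rho)=\Tr(W\rho^{\otimes t}),\qquad W=W^\dagger,\quad \|W\|_\infty\le1,
\end{equation}
as does the acceptance probability of any quantum algorithm that receives $t$ copies of $\rho$.
With quantum memory, one measures $W$ on $\cO(\varepsilon^{-2})$ groups of $t$ copies.
Without it, even the purity costs $\Omega(\sqrt d)$ copies~\cite{CCHL}.
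How large can the cost be for a given degree $t$?

Du, Tang, Elben, Roth, Eisert and Liu~\cite{Du} showed that tailoring the measurement to the observable helps.
Their observable-driven randomized measurement (ORM) protocol estimates $\Tr(O\rho^2)$ with $\cO(\sqrt d)$ copies for every bounded $O$, compared with $\cO(d)$ for classical shadows (CS)~\cite{HKP}.
They asked for a framework that covers all functions of the form~\eqref{eq:target}.
Li et al.~\cite{Li} treated $\Tr(O\rho^t)$ through collision statistics and raised the same question.
Liu~\cite{Liu} then found the exact cost of the moments $\Tr\rho^t$, and of $\Tr(O\rho^t)$ for worst-case $O$.
With adaptive measurements and small constant error it is $\Theta(d^{h/(h+1)})$, where $h=\lceil\log_2t\rceil$.
Related results cover inner products and their generalizations~\cite{ALL,AS}, and measurements on fewer than $t$ copies~\cite{Ye}.
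The fast protocols in these works rely on $W$ being built from permutations of the copies and one-copy operators.
For a general $W$, they leave the exponent between $h/(h+1)$ and $1$.

We show that the exponent is $1-1/t$ for every fixed $t\ge2$.
Theorem~\ref{thm:upper} gives an adaptive single-copy protocol with sample complexity
\begin{equation}
 e^{\cO(\sqrt{\log d})}\max\Big\{\frac{d^{1-1/t}}{\varepsilon^{2/t}},\frac1{\varepsilon^2}\Big\}
\end{equation}
for every $W$ in Eq.~\eqref{eq:target} and every state.
Theorem~\ref{thm:lower} shows that, for large $d$ and small $\varepsilon$, a worst-case $W$ requires this many copies up to a subpolynomial factor.
Thus the ORM scaling extends, up to that factor, to all bounded two-copy observables.
For $t\ge4$, general observables are polynomially harder than moments.
Table~\ref{tab:compare} compares the bounds.
There is a parallel in query complexity, where $t$ quantum queries to $n$ bits can be simulated with $\cO(n^{1-1/(2t)})$ classical queries~\cite{AA,BGGS}.

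\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline\hline
Protocol & Target & Sample complexity & Worst-case lower bound\\
\hline
ORM~\cite{Du} & $\Tr(O\rho^2)$ & $\cO(\sqrt d)$ & $\Omega(\sqrt d)$\\
State filtering~\cite{Liu} & $\Tr(O\rho^t)$ & $\cO(d^{h/(h+1)})$ & $\Omega(d^{h/(h+1)})$\\
CS~\cite{HKP} & $\Tr(W\rho^{\otimes t})$ & $\cO(d)$ & ---\\
This work & $\Tr(W\rho^{\otimes t})$ & $d^{1-1/t+o(1)}$ & $\Omega(d^{1-1/t}/\log d)$\\
\hline\hline
\end{tabular}
\caption{Single-copy estimation for fixed $t$, observables of operator norm at most one, and sufficiently small constant error. Here $h=\lceil\log_2t\rceil$.}
\label{tab:compare}
\end{table}

We call our method \emph{posterior-driven linearization} (PDL).
Since $W$ has no structure to exploit, PDL uses the structure of the current uncertainty about $\rho$.
A direction in which $\rho$ varies little contributes little error, and a direction in which it varies a lot can be measured with little noise.
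The main work is to make this trade-off precise and to keep it valid through $t-1$ successive reductions of the degree.

Several ingredients have precedents.
Pretty-good measurements of a posterior and minimax arguments have recently been used for shadow tomography with joint measurements~\cite{JHL,GPSTW}.
Correcting a plug-in estimator order by order is familiar in statistics~\cite{Robins}.
Our conditioning step is related to decompositions of measures by noisy observations~\cite{EM}.
We control moment tensors through Talagrand's comparison theorem, an idea used in Ref.~\cite{DHPT}.

Section~\ref{sec:revisit} reviews plug-in estimation and explains what limits it.
Section~\ref{sec:pdl} presents PDL and the upper bound, and Section~\ref{sec:lower} states the lower bound.
Applications and open questions follow in Sections~\ref{sec:apps} and~\ref{sec:outlook}.
The appendices contain the remaining proofs.

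\section{Revisit: Plug-in estimation with classical shadows}\label{sec:revisit}

A single-copy protocol applies a POVM to each copy of $\rho$ in turn.
The POVM may depend on $W$ and on earlier outcomes, and only classical information is kept between copies.
Throughout, $t\ge2$ is fixed and constants may depend on $t$.

We write $\ip AB=\Tr(A^\dagger B)$ and use $\|\cdot\|_2$ for the Hilbert--Schmidt norm.
An operator $B$ on $j$ copies, which we call \emph{slots}, defines the multilinear form
\[
 B(\sigma_1,\dots,\sigma_j)=\ip B{\sigma_1\otimes\dots\otimes\sigma_j},
 \qquad B(\sigma)=B(\sigma,\dots,\sigma).
\]
Inserting $y$ into the first slot gives the operator $B[y]=\Tr_1[(y^\dagger\otimes\I)B]$.

The uniform POVM returns a unit vector $v$ with density $d\langle v|\rho|v\rangle$ relative to the Haar measure.
The shadow $Y=(d+1)|v\rangle\langle v|-\I$ has mean $\rho$.
Let $\hr$ be an average of $N$ shadows and put
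\[
 \kappa=d/N .
\]
Then $\ip A{\hr}$ has variance $\cO(\|A\|_2^2/N)$.
For independent averages, the plug-in estimator $W(\hr_1,\dots,\hr_t)$ therefore has variance $\cO(\kappa+\dots+\kappa^t)$.
This bound is useful only when $N>d$.

Measuring a known bounded observable directly has variance $1/N$ instead of $\kappa$.
One might hope to use shadows in $t-1$ slots and a direct measurement in the last, and so obtain variance $\kappa^{t-1}/N$.
This is the rate we prove, but the naive scheme does not achieve it.
Already for $t=2$, measuring $W[\hr]$ leaves the error $W(\rho-\hr,\rho)$, whose variance can be of order $\kappa$.
Exchanging the slots can fail in the same way.
PDL splits $W$ into pieces and decides separately for each piece which slot to measure directly.

\section{Posterior-driven linearization protocol}\label{sec:pdl}

Fix an integer $1\le N\le d$ and let $D=2^{\lceil\sqrt{\log_2d}\,\rceil}$.
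We write $X\lesssim Y$ if $X\le D^CY$ for a constant $C=C(t)$.
This notation absorbs constants and powers of $\log d$.
We may assume that $d$ is large, by embedding small systems into larger ones.

We first let $\rho$ be drawn from a known prior with finite support.
The prior is removed at the end of this section.
The \emph{record} is the classical data that the protocol has retained, and the \emph{posterior} is the law of $\rho$ given the record.
The record only grows, but some raw outcomes are discarded without entering it.

\subsection{Regularizing the posterior}

Let $q=2\lceil C_0\log d\rceil$, where $C_0=C_0(t)$ is a large constant.
We call a distribution $\nu$ on states, with mean $\theta$, \emph{regular} if
\begin{equation}\label{eq:regular}
 \Big(\E_{\rho,\sigma\sim\nu}\,[\Tr(P\rho P\sigma)]^q\Big)^{1/q}\le C(q\log d)^5\Big(\mu+\frac1N\Big)
\end{equation}
for every projector $P$ and every $\mu$ with $P\theta P\le\mu\I$.
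Here $\rho$ and $\sigma$ are independent and $C$ is a suitable absolute constant.
The mean of this overlap is at most $\mu$, so regularity rules out large upward fluctuations.

\begin{lemma}[Regularization]\label{lem:reg}
Starting from any posterior, one can measure $\lesssim N$ copies and add a finite-valued summary of the outcomes to the record, so that the new posterior is regular with probability at least $1-2^{-q}$.
\end{lemma}

The proof in Appendix~\ref{app:reg} has two steps.
We first make the posterior sub-Gaussian, apart from a set of tiny probability.
We then show that independent sub-Gaussian \emph{positive} matrices have small overlaps.

Below, a statement holds \emph{typically} if it fails with probability at most $d^{C}2^{-q}$, with $C$ independent of $C_0$.

\subsection{Measuring a block of the state}

A \emph{block} consists of two projectors $P,Q$ and two weights $\mu_P,\mu_Q\in[1/d,2]$.
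It refers to the matrix $P\rho Q$; the projectors need not commute.
The block is \emph{flat} for the posterior mean $\theta$ if $P\theta P\le D\mu_P\I$ and $Q\theta Q\le D\mu_Q\I$.
We define
\begin{equation}\label{eq:params}
\begin{gathered}
 \xi_P=\max\{\mu_P,1/N\},\qquad \xi_Q=\max\{\mu_Q,1/N\},\\
 w=\sqrt{\xi_P\xi_Q},\qquad \pi=\mu_P\xi_Q+\mu_Q\xi_P,\qquad
 g_{PQ}=\min\{1,N\max(\mu_P,\mu_Q)\}.
\end{gathered}
\end{equation}
These parameters satisfy
\begin{equation}\label{eq:elementary}
 w\ge\frac1N,\qquad \frac{\mu_P+\mu_Q}N\le\pi\le2g_{PQ}w^2,\qquad \frac1\kappa\le g_{PQ}\le1 .
\end{equation}
We also write $\|A\|_\rho^2=\Tr[\rho(AA^\dagger+A^\dagger A)]$.

\begin{lemma}[Trade-off between variation and noise]\label{lem:band}
For a flat block, the space of matrices $A=PAQ$ is an orthogonal sum of $\cO(\log d)$ subspaces, called bands.
Each band has a level $v\ge\pi$.
If $x_\rho$ is the orthogonal projection of $\rho$ onto the band, then $N$ single-copy measurements give an estimator $y$ in the band with $\E[y|\rho]=x_\rho$.
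If the posterior is regular, the following hold with $\Xi=\pi/(Nv)\le1/N$.
\begin{enumerate}
\item[(a)] For all $A$, $\E|\ip A{x_\rho}|^2\le v\|A\|_2^2$.
\item[(b)] For typical $\rho$ and all $A$ in the band,
$\E[\,|\ip A{y-x_\rho}|^2\mid\rho]+\|A\|_\rho^2/N\lesssim\Xi\|A\|_2^2$.
\item[(c)] For typical independent posterior samples $\rho,\sigma$, $|\ip{x_\rho}{x_\sigma}|\lesssim w$.
\end{enumerate}
\end{lemma}

Thus the product $v\Xi=\pi/N$ is the same in all bands of a block.
The measurement is a version of the pretty-good measurement, constructed in Appendix~\ref{app:band}.

Lemma~\ref{lem:band} tells us how to linearize a bilinear form.
Let $T$ lie in the tensor product of two bands, with primes marking the second band.
For a fresh shadow average $\hr$, write
\begin{equation}\label{eq:switch}
 T(\sigma-\hr,\sigma)=
 \begin{cases}
 \big[T(y-\hr,\sigma)\big]+T(\sigma-y,\sigma), & \text{if } v'/\sqrt{\pi'}\le v/\sqrt\pi,\\[2pt]
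 \big[T(y-\hr,\sigma)-T(y,\sigma)+T(\sigma,y')\big]+T(\sigma,\sigma-y'), & \text{otherwise.}
 \end{cases}
\end{equation}
The bracket is a known linear function of $\sigma$.
At $\sigma=\rho$, the remainder has mean zero.
Its mean square is $\lesssim\Xi v'\|T\|_2^2$ in the first case and $\lesssim\Xi'v\|T\|_2^2$ in the second.
In either case it is $\lesssim\sqrt{\pi\pi'}\,\|T\|_2^2/N$.

\subsection{Estimating general observables}

The protocol is recursive.
It takes the matrix elements of the first slot as labels and linearizes the resulting family of operators on the other slots.
This leaves a bilinear form, to which Eq.~\eqref{eq:switch} applies.

There is one difficulty.
The recursive call collects data, after which the block in the first slot may no longer be flat.
We keep the part that is still flat and start again on the rest, with a larger weight.
Weights cannot grow beyond one, so this process ends.

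\begin{protocol}[PDL]\label{prot:pdl}
The input is a known family $(B_a)$ of operators on $j$ slots.
The output is a family $(A_a)$ of one-copy operators, with $\ip{A_a}\rho$ approximating $B_a(\rho)$.
\begin{enumerate}
\item If $j=1$, return $A_a=B_a$.
\item Start a list containing the block $(P,Q;\mu_P,\mu_Q)=(\I,\I;1/d,1/d)$. Process each block on the list as follows.
 \begin{enumerate}
 \item Call the protocol on $B_{a,kl}=\langle k|B_a|l\rangle$, where $k$ and $l$ run over orthonormal bases of the ranges of $P$ and $Q$ in the first slot.
 From the output, form $X_a=\sum_{kl}|k\rangle\langle l|\otimes A_{a,kl}$.
 \item Apply Lemma~\ref{lem:reg}, and let $\theta$ be the new posterior mean.
 \item Let $P_1$ be the spectral projector of $P\theta P$ for eigenvalues above $D\mu_P$, and let $P_0=P-P_1$.
 Define $Q_1$ and $Q_0$ likewise.
 Add the blocks $(P_0,Q_1;\mu_P,D\mu_Q)$ and $(P_1,Q;D\mu_P,\mu_Q)$ to the list.
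 Omit a block if its increased weight exceeds one, since it then has a zero projector.
 \item Decompose $(P_0\otimes\I)X_a(Q_0\otimes\I)$ into pieces $T_a$, one for each pair of bands.
 In the first slot, use the bands of $(P_0,Q_0;\mu_P,\mu_Q)$.
 In the second, use the bands of all blocks formed from spectral projectors of $\theta+\I/d$, where the interval $[\mu,2\mu)$, $\mu=2^i/d$, has weight $\mu$.
 All these blocks are flat.
 Measure and record the estimators of all their bands.
 \end{enumerate}
\item Measure and record a fresh average $\hr$ of $N$ shadows. Call the protocol on $(B_a[\hr])$.
\item Return the operators $A_a$ representing the sum of the linear function returned in Step~3 and the brackets in Eq.~\eqref{eq:switch} for all pieces $T_a$.
\end{enumerate}
\end{protocol}

The blocks on a list form a binary tree of depth at most $2\log_Dd$, so there are at most $2D^2$ of them.
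The recursion has depth $t$.
Hence the whole protocol uses $\lesssim N$ copies.
Appendix~\ref{app:recursion} proves the following guarantee.

\begin{theorem}[Linearization]\label{thm:linear}
Let $\rho$ be drawn from a known finitely supported prior, let $W$ be as in Eq.~\eqref{eq:target}, and let $1\le N\le d$.
Run Protocol~\ref{prot:pdl} on $W$, and let $A$ be the Hermitian part of its output.
Then $\E[\Tr(A\rho)|\rho]=f(\rho)$ and
\begin{equation}
 \E\Big[\big(\Tr(A\rho)-f(\rho)\big)^2+\frac{\Tr(\rho A^2)}N\Big]\lesssim\frac{\kappa^{t-1}}N=\frac{d^{t-1}}{N^t}.
\end{equation}
\end{theorem}

Measuring $A$ and removing the prior gives the main result.

\begin{theorem}[Estimating general $t$-copy observables]\label{thm:upper}
For every $t\ge2$ there is a constant $C_t$ with the following property.
Let $d\ge2$, $0<\varepsilon<1$ and $0<\delta\le1/3$, and let $W$ be a known Hermitian operator on $(\C^d)^{\otimes t}$ with $\|W\|_\infty\le1$.
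There is an adaptive single-copy protocol that, for every state $\rho$, estimates $\Tr(W\rho^{\otimes t})$ to additive error $\varepsilon$ with probability at least $1-\delta$, using at most
\begin{equation}\label{eq:main}
 e^{C_t\sqrt{\log d}}\,\max\Big\{\frac{d^{1-1/t}}{\varepsilon^{2/t}},\frac1{\varepsilon^2}\Big\}\log(\delta^{-1})
\end{equation}
copies.
\end{theorem}

\begin{proof}
Fix a finitely supported prior.
Obtain $A$ from Theorem~\ref{thm:linear}, measure it on $N$ further copies, and average the outcomes.
This estimator is unbiased given $\rho$.
For some $\Gamma\lesssim1$ that does not depend on the prior, it uses at most $\Gamma N$ copies and has mean squared error at most $\Gamma d^{t-1}/N^t$.

Take $N=\min\{d,\lceil(10\Gamma d^{t-1}/\varepsilon^2)^{1/t}\rceil\}$.
If $N=d$, average $\lceil10\Gamma/(d\varepsilon^2)\rceil$ independent runs, each started from the prior.
The mean squared error is now at most $\varepsilon^2/10$, so the failure probability under the prior is at most $1/10$.
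The number of copies is at most some $n\lesssim\max\{d^{1-1/t}\varepsilon^{-2/t},\varepsilon^{-2}\}$, again independent of the prior.

Choose a finite net of states with mesh $1/(20n)$ in trace distance.
Each $n$-copy protocol has a vector of failure probabilities on this net.
These vectors form a convex set, since protocols can be mixed at random.
By the minimax theorem, some protocol fails with probability at most $1/5$ at every point of the net.
It then fails with probability at most $1/4$ on every state.
The median of $\cO(\log\delta^{-1})$ runs has the required confidence.
\end{proof}

\section{Optimality of the exponent}\label{sec:lower}

\begin{theorem}[Lower bound for worst-case observables]\label{thm:lower}
For every $t\ge2$ there are constants $c_t,\varepsilon_t,d_t>0$ with the following property.
For all $d\ge d_t$ and $0<\varepsilon\le\varepsilon_t$, there is a Hermitian $W$ on $(\C^d)^{\otimes t}$ with $\|W\|_\infty\le1$ such that any adaptive single-copy protocol estimating $\Tr(W\rho^{\otimes t})$ to error $\varepsilon$, with probability at least $2/3$ for every $\rho$, needs at least
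\[
 c_t\max\Big\{\frac{d^{1-1/t}}{\varepsilon^{2/t}\log d},\frac1{\varepsilon^2}\Big\}
\]
copies.
\end{theorem}

The hard states are biased towards one of $\Theta(d)$ known random subspaces, each of relative dimension $1/\lambda$.
On $t$ copies, the relevant product subspaces have relative dimension $\lambda^{-t}$.
A joint measurement then detects the bias with advantage of order $\sqrt{\lambda^t/d}$.
A single-copy measurement gains only $\cO(\lambda\log d/d)$ in relative entropy, on average over the subspaces.
Choosing $\lambda^t$ of order $d\varepsilon^2$ gives the bound; see Appendix~\ref{app:lower}.

\section{Applications}\label{sec:apps}

\subsection{Simulating tests that use quantum memory}

An algorithm that receives $t$ copies of $\rho$ accepts with probability $\Tr(W\rho^{\otimes t})$ for some $0\le W\le\I$.
Theorem~\ref{thm:upper} therefore has the following consequence.

\begin{corollary}[Simulation of $t$-copy tests]
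Fix $t\ge2$.
If a promise problem on $d$-dimensional states can be decided with constant advantage from $t$ copies in total, using any joint measurement, then it can be decided with probability $2/3$ from $d^{1-1/t+o(1)}$ adaptive single-copy measurements.
\end{corollary}

\subsection{Distributed estimation}

\begin{corollary}[Estimation with classical communication]
Fix $t\ge2$, and suppose that $t$ laboratories hold copies of unknown $d$-dimensional states $\rho_1,\dots,\rho_t$.
For every known Hermitian $W$ with $\|W\|_\infty\le1$, they can estimate $\Tr[W(\rho_1\otimes\dots\otimes\rho_t)]$ by single-copy measurements and interactive classical communication.
The total number of copies obeys Eq.~\eqref{eq:main}, with a larger $C_t$.
\end{corollary}

\begin{proof}
Let $\rho=t^{-1}\bigoplus_k\rho_k$.
A POVM on $\rho$ can be carried out by asking a uniformly random laboratory to measure one copy.
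Let $W'$ act as $W$ on the sector where the $k$th copy lies in the $k$th summand for every $k$, and as zero elsewhere.
Then $\Tr(W'\rho^{\otimes t})=t^{-t}\Tr[W\bigotimes_k\rho_k]$.
Apply Theorem~\ref{thm:upper} with error $t^{-t}\varepsilon$.
\end{proof}

For $t=2$, the swap operator already requires $\Omega(\max\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$ copies, even with joint measurements inside each laboratory~\cite{ALL}.
Inner product estimation is therefore the hardest bounded bilinear estimation problem, up to a factor $d^{o(1)}$.

\subsection{Entanglement invariants}

Suppose that $\rho$ has several subsystems, and apply a different permutation of the $t$ copies to each one.
The resulting operator is unitary, so Theorem~\ref{thm:upper} applies to its Hermitian and anti-Hermitian parts.
At fixed degree and error, each such local-unitary invariant costs at most $d^{1-1/t+o(1)}$ copies, whatever the number of subsystems.
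This includes $\Tr[(\rho^{T_A})^t]$ for every bipartition.
For comparison, the bound of Ref.~\cite{Li} for these moments is linear in $d$ when the two subsystems have equal size.
The stronger bound of Ref.~\cite{Liu} assumes that one subsystem has fixed dimension.

\section{Summary and outlook}\label{sec:outlook}

At fixed degree $t$ and small constant error, the worst-case single-copy cost of a bounded $t$-copy observable is $d^{1-1/t+o(1)}$.
The upper and lower bounds also agree in their dependence on the error.
This determines the worst-case sample complexity in the general setting proposed in Ref.~\cite{Du}, up to a subpolynomial factor.

Three questions remain open.
First, the factor $e^{\cO(\sqrt{\log d})}$ comes from the tree of blocks, and we do not know whether it can be removed.
Second, PDL uses many rounds of adaptivity, arbitrary POVMs and a nonconstructive minimax step.
It lacks the simple circuits and post-processing of ORM, and it would be useful to know which observables admit an efficient protocol at the same rate.
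Third, moments show that particular observables can be much easier than the worst case.
We do not have a formula for the cost of a given $W$.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Moments of a shadow]\label{lem:shadow}
Let $F$ be a linear or antilinear map from $d\times d$ matrices to a Hilbert space, with Hilbert--Schmidt norm $\|F\|_2$.
For every state and every $p\ge2$, a shadow $Y$ satisfies $(\E\|F(Y)\|^p)^{1/p}\le Cp\|F\|_2$.
\end{lemma}

\begin{proof}
For Haar-random $v$, the second-moment formula gives $\E|\ip AY|^2\le2\|A\|_2^2$.
The function $\ip AY$ is a quadratic form in $v$.
Gaussian hypercontractivity, applied to $v$ multiplied by an independent Gaussian radius, bounds its $L^{2p}$ norm by $Cp\|A\|_2$.
The density $d\langle v|\rho|v\rangle$ has $L^2$ norm at most $\sqrt2$, so Cauchy--Schwarz proves the scalar case.
Minkowski's inequality over the coordinates of $F$ gives the general case.
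\end{proof}

Consequently, an average $\hr$ of $n$ shadows satisfies
\begin{equation}\label{eq:shadowbounds}
 \E\|F(\hr-\rho)\|^2\le\frac Cn\|F\|_2^2,\qquad
 \E e^{\ip u{\hr-\rho}}\le e^{C\|u\|_2^2/n},
\end{equation}
where the second bound holds for Hermitian $u$ with $\|u\|_2\le cn$.

Call a random Hermitian matrix $\omega$ \emph{$s$-sub-Gaussian} if $\Pr[|\ip u\omega|>x]\le2e^{-x^2/s}$ for all $x>0$ and all Hermitian $u$ with $\|u\|_2=1$.

\begin{fact}[Sub-Gaussian matrix series]\label{fact:talagrand}
Let $\omega$ be $s$-sub-Gaussian, with coordinates $\omega_i$ in an orthonormal Hermitian basis.
Let $H_i$ be Hermitian $m\times m$ matrices with $\sum_iH_i^2\le h\I$.
Then, with probability at least $1-2e^{-x^2}$,
\[
 \Big\|\sum_i\omega_iH_i\Big\|_\infty\le C\sqrt{sh}\,\big(\sqrt{\log(2m)}+x\big).
\]
\end{fact}

No independence of the coordinates is needed.
This is the tail form of Talagrand's comparison theorem~\cite[Secs.~8.5 and 8.6]{Vershynin}, applied to the vectors $\pm(\langle\phi|H_i|\phi\rangle)_i$ for unit $\phi$.
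That set has radius at most $\sqrt h$, and its Gaussian width is at most $\sqrt{2h\log(2m)}$ by the matrix Gaussian series bound~\cite[Ch.~4]{Tropp}.

\begin{fact}[Matrix Rosenthal inequality]\label{fact:rosenthal}
Let $Z_i$ be independent centered random matrices with at most $m$ rows and columns, and let $p\ge2$. Then
\[
 \Big(\E\Big\|\sum_iZ_i\Big\|_\infty^p\Big)^{1/p}\le C(p+\log m)\Big[\Big\|\sum_i\E Z_i^\dagger Z_i\Big\|_\infty^{1/2}+\Big\|\sum_i\E Z_iZ_i^\dagger\Big\|_\infty^{1/2}+\big(\E\max_i\|Z_i\|_\infty^p\big)^{1/p}\Big].
\]
\end{fact}

This is Ref.~\cite[Theorem~A.1]{CGT}, after symmetrization and Hermitian dilation.

\paragraph{Exceptional events.}
Every estimator constructed below has norm at most $d^{C}$ for all outcomes.
The same then holds for all operators and error polynomials in Protocol~\ref{prot:pdl}, with $C$ depending on $t$ but not on $C_0$.
Irregular posteriors and atypical states thus change our expectation bounds by at most $d^{C'}2^{-q/2}$.
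The right-hand sides in Lemma~\ref{lem:invariant} are $\Omega(1/d)$.
We choose $C_0$ so large that these additive terms are negligible, and omit them.
Unbiasedness holds exactly, including on exceptional events.

\section{Additional analysis on regularization}\label{app:reg}

\subsection{Making the posterior sub-Gaussian}

Let $\rho\sim\nu$ have mean $\theta$.
For a finite-valued variable $Z$ jointly distributed with $\rho$, put $u_z=\E[\rho|Z=z]-\theta$ and
\[
 V_\beta(Z)=\beta\,\E\|u_Z\|_2^2-I(\rho;Z),\qquad \Phi_\beta(\nu)=\sup_ZV_\beta(Z).
\]
Here $I$ is the classical mutual information.
The supremum includes variables $Z$ that no measurement can produce.
We have $0\le\Phi_\beta\le\beta$, and $\Phi_\beta$ is convex in $\beta$.
The chain rules for variance and mutual information give
\begin{equation}\label{eq:chain}
 \Phi_\beta(\nu)\ge V_\beta(Z)+\E\,\Phi_\beta(\nu_Z),
\end{equation}
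where $\nu_Z$ is the law of $\rho$ given $Z$.
The next lemma shows that measurements can nearly attain the supremum.

\begin{lemma}\label{lem:implement}
Let $\beta\ge1$, $0<\eta\le1/2$ and $\beta'=(1-\eta)^2\beta$.
From $\cO(\beta/\eta^2)$ shadows one can generate a finite-valued $Z$ with $V_\beta(Z)\ge\Phi_{\beta'}(\nu)$.
\end{lemma}

\begin{proof}
If $\Phi_{\beta'}(\nu)=0$, take $Z$ constant.
Otherwise choose $Z^*$ with $V_{\beta'}(Z^*)\ge(1-\eta)\Phi_{\beta'}(\nu)$.
It can be taken from the countable family of rational stochastic matrices, so the choice is measurable in $\nu$.
Let $p$ be its law and $u_z^*$ its displacements. Define
\[
 S_z(\sigma)=\beta'\big(2\ip{\sigma-\theta}{u^*_z}-\|u_z^*\|_2^2\big),\qquad
 F(\sigma)=\log\sum_zp_ze^{S_z(\sigma)} .
\]
Let $\hr$ be an average of $n=\lceil C\beta/\eta^2\rceil$ shadows.
The Gibbs variational principle and the convexity of $F$ give
\[
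 V_{\beta'}(Z^*)=\E S_{Z^*}(\rho)-I(\rho;Z^*)\le\E F(\rho)\le\E F(\hr).
\]
Draw $Z=z$ with probability $p_ze^{S_z(\hr)-F(\hr)}$.
Let $J$ be the relative entropy of the law of $(\rho,\hr,Z)$ with respect to the product of the law of $(\rho,\hr)$ and $p$.
Then $\E F(\hr)=\E S_Z(\hr)-J$ and $J\ge I(\rho;Z)$.

By Eq.~\eqref{eq:shadowbounds}, the function
$H=(2\beta'/\eta)\ip{\hr-\rho}{u_z^*}-\beta'\|u_z^*\|_2^2$
satisfies $\E e^H\le1$ under the product law, if $C$ is large enough.
The variational principle then gives $\E H\le J$ under the joint law.
Using this to remove $\hr-\rho$ from $\E S_Z(\hr)$, we find
\begin{align*}
 (1-\eta)\Phi_{\beta'}(\nu)
 &\le\beta'\,\E\big[2\ip{u_Z}{u_Z^*}-(1-\eta)\|u_Z^*\|_2^2\big]-(1-\eta)J\\
 &\le\frac{\beta'}{1-\eta}\E\|u_Z\|_2^2-(1-\eta)I(\rho;Z)=(1-\eta)V_\beta(Z).\qedhere
\end{align*}
\end{proof}

Let $L$ be a positive integer, $\eta=1/(4L)$ and $\beta_+=(1+1/L)\beta$.
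Lemma~\ref{lem:implement}, Eq.~\eqref{eq:chain} and convexity imply
\[
 \E\,\Phi_\beta(\nu_Z)\le\Phi_\beta(\nu)-\Phi_{\beta'}(\nu)
 \le\frac{\beta-\beta'}{\beta_+-\beta}\,\Phi_{\beta_+}(\nu)\le\frac12\Phi_{\beta_+}(\nu).
\]
Run this step for $i=1,\dots,L$ with $\beta=N(1+1/L)^{L-i}$, each time on the current posterior.
Record only the variables $Z$.
This uses $\cO(L^3N)$ copies and leaves $\E\,\Phi_N\le2^{-L}eN$.
For a suitable $L=\cO(q\log d)$, the final posterior $\nu$ therefore satisfies
\begin{equation}\label{eq:smallPhi}
 \Phi_N(\nu)\le d^{-q}
\end{equation}
with probability at least $1-2^{-q}$.

Suppose that Eq.~\eqref{eq:smallPhi} holds, and let $\theta$ be the mean of $\nu$.
As long as possible, remove from the remaining support a nonempty set $\mathcal E$ with
\[
 N\,\|\E[\rho|\mathcal E]-\theta\|_2^2\ge\log(1/\nu(\mathcal E))+2 .
\]
Let $G$ be what remains, and let $Z$ name the part of this partition that contains $\rho$.
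Since $I(\rho;Z)$ equals the entropy of $Z$,
\[
 d^{-q}\ge V_N(Z)\ge2\nu(G^c)-\nu(G)\log(1/\nu(G))\ge\nu(G^c).
\]
No subset of $G$ could be removed.
Hence, for Hermitian $u$ with $\|u\|_2=1$ and $x>0$,
\begin{equation}\label{eq:subg}
 \nu\big(G\cap\{\ip u{\rho-\theta}\ge x\}\big)\le e^{2-Nx^2}.
\end{equation}

\subsection{Overlaps of positive sub-Gaussian matrices}

\begin{lemma}[Overlap bound]\label{lem:overlap}
Let $\omega\ge0$ be an $s$-sub-Gaussian $d\times d$ matrix with $\Tr\omega\le1$, where $s\ge1/d$.
If $\omega'$ is an independent copy, then $(\E\ip\omega{\omega'}^k)^{1/k}\le Cs(k\log d)^5$ for every integer $k\ge1$.
\end{lemma}

\begin{proof}
Put $\Omega=\E\,\omega^{\otimes k}$ and $X(u)=\E[\ip u\omega\,\omega^{\otimes k}]$.
With an orthonormal Hermitian basis $(e_i)$, the moments $F_k=\E\ip\omega{\omega'}^k$ satisfy
\[
 F_k=\|\Omega\|_2^2,\qquad F_{k+1}=\sum_i\|X(e_i)\|_2^2=\E\Tr[\omega^{\otimes k}X(\omega)].
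\]
Positivity gives $0\le X(\omega)\le\I$.

Let $z=d^{-2k-1}$, and group eigenvalues into the intervals $[0,z],(z,2z],(2z,4z],\dots$.
First split $(\C^d)^{\otimes k}$ according to the eigenvalues of $\Omega$.
Within each resulting projector $\Pi_0$, split again according to the eigenvalues of $\sum_i(\Pi_0X(e_i)\Pi_0)^2$.
This resolves the identity into $J=\cO((k\log d)^2)$ orthogonal projectors $\Pi$.
Let $m_\Pi$ and $h_\Pi$ be the upper endpoints of the two intervals belonging to $\Pi$.
Then $\Pi\Omega\Pi\le m_\Pi\Pi$ and $\sum_i(\Pi X(e_i)\Pi)^2\le h_\Pi\Pi$.
With $\tilde F_k=F_k+d^{-k}$, we also have
\begin{equation}\label{eq:dyadic}
 \sum_\Pi m_\Pi^2\rank\Pi\le4\tilde F_k,\qquad \sum_\Pi h_\Pi\rank\Pi\le2\tilde F_{k+1}.
\end{equation}

Because $X(\omega)$ is positive, the pinching inequality gives $X(\omega)\le J\sum_\Pi\Pi X(\omega)\Pi$.
By Fact~\ref{fact:talagrand}, $\|\Pi X(\omega)\Pi\|_\infty\le C\sqrt{sh_\Pi k\log d}$ except with probability $z/J^2$.
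Therefore
\[
 F_{k+1}\le CJ\sqrt{sk\log d}\,\sum_\Pi\sqrt{h_\Pi}\,m_\Pi\rank\Pi+z .
\]
Apply Cauchy--Schwarz and Eq.~\eqref{eq:dyadic}, and note that $z\le d^{-k-1}\le(s\tilde F_k\tilde F_{k+1})^{1/2}$.
This gives $\tilde F_{k+1}\le CJ(sk\log d)^{1/2}(\tilde F_k\tilde F_{k+1})^{1/2}$, that is,
\[
 \tilde F_{k+1}\le Cs(k\log d)^5\tilde F_k .
\]
Finally, $\tilde F_1=\|\E\omega\|_2^2+1/d\le Cs$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Assume Eq.~\eqref{eq:smallPhi}, and let $P\theta P\le\mu\I$.
Then $\|P\theta P\|_2^2\le\mu$.
By Eq.~\eqref{eq:subg}, the matrix $\omega=\mathbf 1_G(\rho)P\rho P$ is $C(\mu+1/N)$-sub-Gaussian.
Lemma~\ref{lem:overlap} bounds the contribution of $G\times G$ to Eq.~\eqref{eq:regular}.
The other pairs contribute at most $(2d^{-q})^{1/q}\le2/N$.
\end{proof}

\section{Additional analysis on block measurements}\label{app:band}

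\subsection{Proof of Lemma~\ref{lem:band}}

Let $\nu$ be the posterior.
On the matrices $A=PAQ$, define the positive operator
\[
 \Sigma(A)=\E_{\sigma\sim\nu}\big[P\sigma Q\,\ip{P\sigma Q}A\big].
\]
The bands are its spectral subspaces for $[0,\pi],(\pi,2\pi],(2\pi,4\pi],\dots$, and $v$ is the upper endpoint of the interval.
There are $\cO(\log d)$ bands, since $\|\Sigma\|\le1$ and $\pi\ge d^{-2}$.
Property (a) holds by definition.

Write $o_P=\Tr(P\rho P\sigma)$ and $o_Q=\Tr(Q\rho Q\sigma)$.
If $\nu$ is regular, their $L^q$ norms are $\lesssim\xi_P$ and $\lesssim\xi_Q$.
For independent identically distributed vectors $z,z'$, we have $\E|\ip z{z'}|^q=\|\E(|z\rangle\langle z|)^{\otimes q/2}\|_2^2$.
This quantity cannot increase under an orthogonal projection of $z$.
Together with Cauchy--Schwarz, this gives
\[
 \E|\ip{x_\rho}{x_\sigma}|^q\le\E|\ip{P\rho Q}{P\sigma Q}|^q\le\E(o_Po_Q)^{q/2}.
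\]
Markov's inequality now proves (c).

For the lowest band, let $y$ be the projection of an average of $N$ shadows.
Here $\Xi=1/N$, so (b) follows from Eq.~\eqref{eq:shadowbounds} and $\|A\|_\rho^2\le2\|A\|_2^2$.

For any other band, put $c_P=(2D\mu_P)^{-1/2}$, $c_Q=(2D\mu_Q)^{-1/2}$ and $K_\zeta=c_PP+\zeta c_QQ$ for $\zeta\in\{1,i,-1,-i\}$.
The positive operators
\[
 M_{\sigma,\zeta}=\tfrac14\nu(\sigma)K_\zeta\sigma K_\zeta^\dagger
\]
sum to $c_P^2P\theta P+c_Q^2Q\theta Q\le\I$.
Complete them to a POVM with one extra outcome.
On the outcome $(\sigma,\zeta)$, return $Y=\bar\zeta\,\Sigma^{-1}x_\sigma/(c_Pc_Q)$, where the inverse is taken on the band.
On the extra outcome, return zero.
Averaging over $\zeta$ shows that, for every state $\rho$,
\begin{align}
 \E[Y|\rho]&=\E_\sigma\big[\Sigma^{-1}x_\sigma\,\ip{P\sigma Q}{P\rho Q}\big]=x_\rho,\label{eq:unbiased}\\
 \E\big[|\ip AY|^2\,\big|\,\rho\big]&=2D\,\E_\sigma\big[(\mu_Qo_P+\mu_Po_Q)\,|\ip A{\Sigma^{-1}x_\sigma}|^2\big].\label{eq:second}
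\end{align}
For typical $\rho$, we have $\mu_Qo_P+\mu_Po_Q\lesssim\pi$ outside a set of $\sigma$ of probability $d^{-4}$.
That set contributes $\lesssim d^{-4}\|A\|_2^2/v^2\le\pi\|A\|_2^2/v$ to Eq.~\eqref{eq:second}.
Also $\E_\sigma|\ip A{\Sigma^{-1}x_\sigma}|^2\le2\|A\|_2^2/v$.
Thus Eq.~\eqref{eq:second} is $\lesssim\pi\|A\|_2^2/v$.
Taking $y$ to be an average of $N$ outcomes bounds the first term in (b).

Equation~\eqref{eq:unbiased} holds for all states.
For $A$ in the band, it gives $A^\dagger=\sum_zM_z\ip A{Y_z}$, with $z$ running over the outcomes.
By the Kadison--Schwarz inequality, both $AA^\dagger$ and $A^\dagger A$ are at most $\sum_zM_z|\ip A{Y_z}|^2$.
This bounds the second term in (b). \qed

\subsection{The size of a linearized term}

The output of one linearization is the input of the next, so we must control its size relative to later posteriors.
For positive $\eta,\eta'$, let $K(\eta,\eta';A)=\Tr(A^\dagger\eta^{1/2}A\eta'^{1/2})$.
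For a state $\theta$, put $\theta_N=\theta+\I/N$ and $\theta_d=\theta+\I/d$, and define the positive quadratic forms
\[
 \cK_\theta(A)=K(\theta_N,\theta_N;A),\qquad
 \cN_\theta(A)=K(\theta_d,\theta_N;A)+K(\theta_N,\theta_d;A).
\]
Summing over the spectral blocks $(P',Q')$ used in Step~2(d), we have
\begin{equation}\label{eq:blocksum}
 \sum w'\,\|P'AQ'\|_2^2\le\cK_\theta(A),\qquad \sum\sqrt{\pi'}\,\|P'AQ'\|_2^2\le\cN_\theta(A).
\end{equation}

A later posterior can concentrate on the rows or on the columns of an operator built from the data.
The next lemma limits the combined effect.

\begin{lemma}[Inserting an estimator]\label{lem:insert}
Suppose that the current posterior is regular.
Consider two flat blocks, with primes marking the second, and a band of the first block with estimator $y$.
Let $T$ be a known tensor whose first slot lies in that band and whose second slot lies in the second block.
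If $\vartheta$ is the posterior mean given any later record that contains $y$, then
\[
 \E\,\cK_\vartheta(T[y])\lesssim ww'\|T\|_2^2,\qquad
 \E\,\cN_\vartheta(T[y])\lesssim\big(w\sqrt{\pi'}+\sqrt\pi\,w'\big)\|T\|_2^2 .
\]
The same bounds hold for $T[y-\hr]$, if $\hr$ is a fresh average of $N$ shadows that is also in the record.
\end{lemma}

\begin{proof}
Let $s,s'\in\{1/d,1/N\}$, and put $m=\mu_{P'}+s$ and $m'=\mu_{Q'}+s'$.
On the Hilbert space of admissible tensors $T$, define positive operators $\mathsf G,\mathsf R,\mathsf C$ by
\begin{align*}
 \ip T{\mathsf GT}&=\E\,K(\vartheta+s\I,\vartheta+s'\I;T[y]),\\
 \ip T{\mathsf RT}&=\E\,\|(\rho+s\I)^{1/2}T[y]\|_2^2,\qquad
 \ip T{\mathsf CT}=\E\,\|T[y](\rho+s'\I)^{1/2}\|_2^2 .
\end{align*}
The last two expressions are affine in $\rho$, and $y$ is in the record.
They are therefore unchanged if $\rho$ is replaced by $\vartheta$.
Cauchy--Schwarz gives $|\ip T{\mathsf GT'}|^2\le\ip T{\mathsf RT}\ip{T'}{\mathsf CT'}$, so $\mathsf G=\mathsf R^{1/2}U\mathsf C^{1/2}$ for a contraction $U$.
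The norm of $\mathsf G$ equals its spectral radius, which is that of $U\mathsf C^{1/2}\mathsf R^{1/2}$.

Write $y=x_\rho+e$, where $\E[e|\rho]=0$.
Then $\mathsf R=\mathsf R_1+\mathsf R_2$, where the two terms are obtained by replacing $y$ with $x_\rho$ and with $e$.
Split $\mathsf C$ in the same way. We obtain
\begin{equation}\label{eq:cross}
 \|\mathsf G\|\le\|\mathsf R^{1/2}\mathsf C^{1/2}\|\le\sum_{i,j=1}^2\|\mathsf R_i^{1/2}\mathsf C_j^{1/2}\| .
\end{equation}
Lemma~\ref{lem:band}(a) and $\rho\le\I$ give $\|\mathsf R_1\|,\|\mathsf C_1\|\le2v$.
Lemma~\ref{lem:band}(b) and flatness give $\|\mathsf R_2\|\lesssim\Xi m$ and $\|\mathsf C_2\|\lesssim\Xi m'$.

For the term $i=j=1$, consider the maps
\[
 \mathsf A:T\mapsto\big((\rho+s\I)^{1/2}T[x_\rho]\big)_\rho,\qquad
 \mathsf B:T\mapsto\big(T[x_\sigma](\sigma+s'\I)^{1/2}\big)_\sigma
\]
into the space of matrix-valued $L^2(\nu)$ functions.
Then $\|\mathsf R_1^{1/2}\mathsf C_1^{1/2}\|=\|\mathsf A\mathsf B^\dagger\|$.
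For unit vectors $F,H$ in that space,
\[
 \ip F{\mathsf A\mathsf B^\dagger H}=\E_{\rho,\sigma}\,\ip{x_\rho}{x_\sigma}\,
 \Tr\big[F_\rho^\dagger(\rho+s\I)^{1/2}P'H_\sigma(\sigma+s'\I)^{1/2}Q'\big].
\]
The modulus of the trace is at most $\|(\rho+s\I)^{1/2}P'H_\sigma\|_2\,\|(\sigma+s'\I)^{1/2}Q'F_\rho^\dagger\|_2$.
Since $\rho$ and $\sigma$ are independent, flatness bounds the mean squares of these two factors by $Dm$ and $Dm'$.
Lemma~\ref{lem:band}(c) therefore gives $\|\mathsf A\mathsf B^\dagger\|\lesssim w\sqrt{mm'}$.

Insert these bounds into Eq.~\eqref{eq:cross}.
Using $\Xi\le w$, $v\Xi=\pi/N$ and $m/N,m'/N\lesssim w'^2$, we get
\[
 \|\mathsf G\|\lesssim(w+\Xi)\sqrt{mm'}+\sqrt{v\Xi}\,(\sqrt m+\sqrt{m'})\lesssim w\sqrt{mm'}+\sqrt\pi\,w' .
\]
If $s=s'=1/N$, then $mm'\lesssim w'^2$, and $\sqrt\pi\lesssim w$ gives the first claim.
If one of $s,s'$ equals $1/d$, then $mm'\lesssim\pi'$, which gives the second.
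For $y-\hr$, the same proof applies with $\mathsf R_1=\mathsf C_1=0$ and with $1/N$ in place of $\Xi$.
\end{proof}

\section{Additional analysis on the recursion}\label{app:recursion}

Consider a call on $j$ slots made during the run on $W$.
Each of the first $t-j$ slots has either been \emph{contracted} with a shadow average in Step~3, or \emph{labelled} by a block in Step~2(a).
The tree of calls and all its weights are deterministic; the projectors are random and may be zero.
Taking products and maxima over the labelled slots, define
\begin{equation}
 \alpha_R=\frac{\kappa^{t-1}}{\prod\xi_P},\qquad
 \alpha_C=\frac{\kappa^{t-1}}{\prod\xi_Q},\qquad
 \alpha=\sqrt{\alpha_R\alpha_C},\qquad
 g=\max\{1/\kappa,\ \max g_{PQ}\}.
\end{equation}
If $g<1$, every $\xi$ in these products equals $1/N$, so $\alpha_R=\alpha_C$.
Every block on a list satisfies $\mu_P\rank P\le1$ and $\mu_Q\rank Q\le1$, because $\Tr\theta=1$.
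Squared norms and other quadratic expressions of a family are summed over its members.

\subsection{The size of the inputs}

Contracting a slot with a shadow average can increase an operator norm by a factor of order $\kappa$.
The following bound limits the effect of several such contractions.
Put $\tau=\I/d$.

\begin{lemma}[Contracting several slots]\label{lem:contract}
Let $s,h\le t$, and let $V:(\C^d)^{\otimes s}\otimes\mathcal H\to(\C^d)^{\otimes s}\otimes\mathcal H'$ satisfy $\|V\|_\infty\le1$, where $\dim\mathcal H=d^h$ and $\dim\mathcal H'\le d^{\cO(1)}$.
For a fixed state $\rho$ and independent averages of $N$ shadows, the operator $\hat V=\Tr_{1\dots s}[(\hr_1\otimes\dots\otimes\hr_s)V]$ satisfies $\E\|\hat V\|_\infty^2\lesssim\kappa^{s+h}$.
\end{lemma}

\begin{proof}
Let $p=\lceil\log d\rceil+2$, and define the Hilbert norm $|V|^2=\Tr[((\rho+\tau)^{\otimes s}\otimes\I)V^\dagger V]$.
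We prove by induction on $s$ that, for any $V$ between spaces of polynomial dimension,
\begin{equation}\label{eq:twonorm}
 (\E\|\hat V\|_\infty^p)^{2/p}\lesssim\kappa^s\sum_{u=0}^s\min\{\kappa^u\|V\|_\infty^2,\ N^{-u}|V|^2\}.
\end{equation}
The case $s=0$ is immediate.

For the inductive step, let $V_{kl}=\langle k|V|l\rangle$ in the first slot.
Condition on $\hr_2,\dots,\hr_s$ and apply Fact~\ref{fact:rosenthal} to the $N$ centered shadows in $\hr_1$.
Lemma~\ref{lem:shadow} bounds the two variance matrices by $(C/N)\sum\hat V_{kl}^\dagger\hat V_{kl}$ and $(C/N)\sum\hat V_{kl}\hat V_{kl}^\dagger$.
The maximum over the $N$ terms costs only a factor $N^{1/p}\le e$.
Hence the left side of Eq.~\eqref{eq:twonorm} is $\lesssim$ the sum of the same quantities for four operators with $s-1$ slots:
\[
 V_1=\Tr_1[\rho V],\quad
 V_2=\frac1{\sqrt N}\sum_{kl}|kl\rangle\otimes V_{kl},\quad
 V_3=\frac1{\sqrt N}\sum_{kl}\langle kl|\otimes V_{kl},\quad
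 V_4=\frac1N\Tr_1[(Y-\rho)V].
\]
Here $Y$ is one independent shadow. These operators have the following bounds.
\begin{itemize}
\item Since $V_1^\dagger V_1\le\Tr_1[\rho V^\dagger V]$, neither norm of $V_1$ exceeds that of $V$.
\item For $i=2,3$, we have $\|V_i\|_\infty^2\le\kappa\|V\|_\infty^2$ and $|V_i|^2=N^{-1}\sum|V_{kl}|^2\le\kappa|V|^2$.
\item Since $\|Y-\rho\|_1\le2d$, we have $\|V_4\|_\infty^2\le4\kappa^2\|V\|_\infty^2$. Lemma~\ref{lem:shadow} gives $(\E|V_4|^p)^{2/p}\lesssim\kappa|V|^2/N$.
\end{itemize}
Apply the induction hypothesis to each, conditioning on $Y$ for $V_4$.
The last case shifts $u$ to $u+1$, and Eq.~\eqref{eq:twonorm} follows.

In the setting of the lemma, $|V|^2\le2^sd^h$.
Finally, $\min\{\kappa^u,d^h/N^u\}\le\kappa^h$: use the first entry for $u\le h$ and the second for $u\ge h$.
\end{proof}

\begin{lemma}[Inputs of a call]\label{lem:input}
The input $B$ of every call on $j$ slots satisfies
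\begin{gather}
 \E\Tr[(\rho\otimes\I)BB^\dagger]\lesssim N^{j-1}\alpha_R,\qquad
 \E\Tr[(\rho\otimes\I)B^\dagger B]\lesssim N^{j-1}\alpha_C,\label{eq:in1}\\
 \E\|B\|_2^2\lesssim N^j\min\{\alpha_R,\alpha_C\}/g.\label{eq:in2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Equation~\eqref{eq:in1}.}
Let $\tilde W$ be the Hermitian operator obtained from $W$ by inserting the shadow averages into its $s$ contracted slots.
Given $\rho$, these averages are independent.
Summing over the labels and bounding each $Q$ by $\I$ gives
\[
 \frac{\prod\xi_P}{N^{j-1}}\Tr[(\rho\otimes\I)BB^\dagger]
 \le\Tr\Big[\Big(\bigotimes\xi_PP\otimes\rho\otimes(\kappa\tau)^{\otimes(j-1)}\Big)\tilde W^2\Big].
\]
If $\mu_P\le1/N$, then $\xi_PP\le\kappa\tau$.
Let $h$ be the number of other labelled slots.
In each of them, $\xi_PP$ has trace at most one.
The right side is therefore at most $\kappa^{t-1-s-h}\|\hat V\|_\infty^2$, where
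\[
 \hat V=(\tilde W\otimes\I)(\I_{\mathcal H}\otimes|\Psi\rangle).
\]
Here $\mathcal H$ consists of those $h$ slots, and $\Psi$ purifies the product of $\rho$ and copies of $\tau$ on the other uncontracted slots.
This bound does not depend on the random projectors.
Lemma~\ref{lem:contract}, applied to $V=(W\otimes\I)(\I\otimes|\Psi\rangle)$, shows that its expectation is $\lesssim\kappa^{t-1}$.
The bound with $\alpha_C$ is symmetric.

\emph{Equation~\eqref{eq:in2}.}
We argue by induction down the tree of calls.
At the root, $\|W\|_2^2\le d^t=N^t\kappa^{t-1}/g$.

For the call in Step~3, Eq.~\eqref{eq:shadowbounds} gives $\E\|B[\hr]\|_2^2\lesssim\E\|B\|_2^2/N+\E\|B[\rho]\|_2^2$.
By Kadison--Schwarz, the last term is at most either quantity in Eq.~\eqref{eq:in1}.
This proves the claim for that call.

For a call in Step~2(a), let $M=\Tr_{2\dots j}(BB^\dagger)$, which is known when the parent call starts.
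We claim that every block on the list satisfies
\begin{equation}\label{eq:nested}
 \E\Tr(P\rho PM)\le\E\Tr(\rho M),\qquad \mu_P\,\E\Tr(PM)\lesssim N^{j-1}\alpha_R .
\end{equation}
For the initial block, the first bound is trivial and the second follows from Eq.~\eqref{eq:in2} and $g\ge N/d$.
The projectors $P_0,P_1$ are known when the posterior mean is $\theta$, and they commute with $P\theta P$. Hence
\[
 \E\Tr(P_i\rho P_iM)=\E\Tr(P_i\theta P_iM)\le\E\Tr(P\theta PM)=\E\Tr(P\rho PM).
\]
This propagates the first bound.
The second passes to $P_0$ because $P_0\le P$.
It holds for $P_1$, with weight $D\mu_P$, by $D\mu_PP_1\le P_1\theta P_1$, the first bound and Eq.~\eqref{eq:in1}.
This proves Eq.~\eqref{eq:nested}, and the same argument applies to $Q$.

Let $H=\E\|(P\otimes\I)B(Q\otimes\I)\|_2^2/N^{j-1}$. We now have
\[
 H\lesssim\min\Big\{\frac{N\alpha_R}g,\ \frac{\alpha_R}{\mu_P},\ \frac{\alpha_C}{\mu_Q}\Big\}.
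\]
We need $H\lesssim\alpha_R/(\xi_Pg_*)$, where $g_*=\max\{g,g_{PQ}\}$ is the parameter of the new call.
If $\mu_P\ge1/N$, use the second entry.
Otherwise $\xi_P=1/N$.
Use the first entry if $g_*=g$, and the second if $g_*=N\mu_P$.
In the remaining case $g<g_*\le\min\{1,N\mu_Q\}$, so $\alpha_C=\alpha_R$ and the third entry suffices.
The bound $H\lesssim\alpha_C/(\xi_Qg_*)$ is symmetric.
\end{proof}

\subsection{The size of the errors}

The error of a call is the family of polynomials $E_a(\sigma)=B_a(\sigma)-\ip{A_a}\sigma$.
Define the gradient by $E(\rho+Z)=E(\rho)+\ip{\nabla E(\rho)}Z+\cO(\|Z\|_2^2)$, and define the loss
\[
 \cL(E)=|E(\rho)|^2+\frac1N\|\nabla E(\rho)\|_\rho^2 .
\]
The gradient term will control the variance of the final measurement.

\begin{lemma}[Outputs of a call]\label{lem:invariant}
In every call, each $E_a(\rho)$ has mean zero given $\rho$ and the record at the start of the call.
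If $\vartheta$ is the posterior mean at the end of the call or at any later stage, then
\begin{equation}\label{eq:invariant}
 \E\,\cL(E)\lesssim\frac\alpha N,\qquad \E\,\cK_\vartheta(A)\lesssim\frac\alpha g,\qquad \E\,\cN_\vartheta(A)\lesssim\frac\alpha{\sqrt g}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j$.

For $j=1$ we have $E=0$ and $A=B$.
Cauchy--Schwarz gives $K(\eta,\eta';B)^2\le\Tr(\eta BB^\dagger)\Tr(\eta'B^\dagger B)$.
By Lemma~\ref{lem:input} and $g\ge N/d$,
\[
 \E\Tr(\vartheta_NBB^\dagger)\lesssim\alpha_R/g,\qquad \E\Tr(\vartheta_dBB^\dagger)\lesssim\alpha_R .
\]
The same bounds hold with $B^\dagger B$ and $\alpha_C$.
Another application of Cauchy--Schwarz proves Eq.~\eqref{eq:invariant}.

Let $j\ge2$.
Step~2(c) uses the identity $PZQ=P_0ZQ_0+P_0ZQ_1+P_1ZQ$.
Summing over the list gives $Z=\sum P_0ZQ_0$ for every matrix $Z$, and hence
\[
 B_a(\sigma)=B_a[\hr](\sigma)+\sum_{\text{blocks}}B_a\big(P_0(\sigma-\hr)Q_0,\sigma,\dots,\sigma\big).
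\]
The first term is handled by the call in Step~3.
That call has the same $\alpha$ and $g$, so its output and error satisfy the claim by induction.
There are $\lesssim1$ blocks and pieces, and $\cL,\cK_\vartheta,\cN_\vartheta$ are positive quadratic forms.
It is therefore enough to bound each remaining term separately.

Fix a block, with parameters $w$ and $\pi$.
Its call in Step~2(a) has parameters $\alpha/w$ and $g_*=\max\{g,g_{PQ}\}$.
Let $E_{a,kl}$ be the errors of that call. Then
\begin{equation}\label{eq:blockterm}
 B_a\big(P_0(\sigma-\hr)Q_0,\sigma,\dots,\sigma\big)
 =\sum_{kl}\langle k|P_0(\sigma-\hr)Q_0|l\rangle\,E_{a,kl}(\sigma)+\sum_{\text{pieces}}T_a(\sigma-\hr,\sigma).
\end{equation}

\emph{The inherited error.}
The first sum in Eq.~\eqref{eq:blockterm} belongs to $E_a$.
Given $\rho$, the average $\hr$ is independent of $P_0$, $Q_0$ and $E_{a,kl}$, so this sum has mean zero at $\sigma=\rho$.
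Equation~\eqref{eq:shadowbounds} gives a factor $C/N$ for its value and for the part of its gradient in which $E_{a,kl}$ is differentiated.
The other part of the gradient has squared Hilbert--Schmidt norm at most $\sum_{kl}|E_{a,kl}(\rho)|^2$, and it enters $\cL$ with a factor at most $2/N$.
By induction, the expected loss of this sum is $\lesssim N^{-1}\alpha/(wN)\le\alpha/N$.

\emph{The size of the pieces.}
Apply the induction hypothesis with the posterior mean $\theta$ of Step~2(b).
Equation~\eqref{eq:blocksum} gives
\begin{equation}\label{eq:pieces}
 \E\sum_{\text{pieces}}w'\|T\|_2^2\lesssim\frac\alpha{wg_*},\qquad
 \E\sum_{\text{pieces}}\sqrt{\pi'}\|T\|_2^2\lesssim\frac\alpha{w\sqrt{g_*}} .
\end{equation}
Recall also that $\sqrt\pi\lesssim w\sqrt{g_*}$, by Eq.~\eqref{eq:elementary}.
For the next two steps, condition on the record after Step~2(b).
Each $T$ is then known, and $y,y',\hr$ come from fresh copies.

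\emph{The remainders.}
Consider $T(\sigma-y,\sigma)$, from the first case of Eq.~\eqref{eq:switch}.
It has mean zero at $\sigma=\rho$.
By Lemma~\ref{lem:band}(a), inserting $\rho$ into the second slot leaves a matrix in the first band with mean squared norm at most $v'\|T\|_2^2$.
Lemma~\ref{lem:band}(b) then bounds the loss from the value and from the first-slot gradient by $\lesssim\Xi v'\|T\|_2^2$.
For the second-slot gradient, Lemma~\ref{lem:band}(b) and flatness give
\[
 \frac1N\E\|T[\rho-y]\|_\rho^2\lesssim\Xi\,\frac{\mu_{P'}+\mu_{Q'}}N\|T\|_2^2\le\Xi v'\|T\|_2^2 .
\]
In this case $\Xi v'=\pi v'/(Nv)\le\sqrt{\pi\pi'}/N$.
The second case of Eq.~\eqref{eq:switch} is symmetric.
By Eq.~\eqref{eq:pieces}, the total expected loss of the remainders is
\[
 \lesssim\frac{\sqrt\pi}N\cdot\frac\alpha{w\sqrt{g_*}}\lesssim\frac\alpha N .
\]

\emph{The output.}
Apply Lemma~\ref{lem:insert} to each term in the brackets of Eq.~\eqref{eq:switch}, exchanging the slots for $T(\sigma,y')$.
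The bounds of that lemma are symmetric in the two blocks.
By Eq.~\eqref{eq:pieces}, these terms contribute $\lesssim\alpha/g_*$ to $\E\,\cK_\vartheta$, and
\[
 \lesssim w\cdot\frac\alpha{w\sqrt{g_*}}+\sqrt\pi\cdot\frac\alpha{wg_*}\lesssim\frac\alpha{\sqrt{g_*}}
\]
to $\E\,\cN_\vartheta$.
Since $g_*\ge g$, this completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
At the root, $\alpha=\kappa^{t-1}$.
Let $A_0$ be the output and $A=(A_0+A_0^\dagger)/2$.
Then $f(\rho)-\Tr(A\rho)=\operatorname{Re}E(\rho)$.
Moreover, $A_0=\nabla f(\rho)-\nabla E(\rho)$ and $\|\nabla f(\rho)\|_\infty\le t$.
Thus
\[
 \Tr(\rho A^2)\le\tfrac12\|A_0\|_\rho^2\le2t^2+\|\nabla E(\rho)\|_\rho^2 .
\]
Both claims follow from Lemma~\ref{lem:invariant}.
\end{proof}

\section{Lower-bound analysis for sample complexity}\label{app:lower}

We prove Theorem~\ref{thm:lower} by comparing many states with the maximally mixed state, as in Ref.~\cite{CCHL}.
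The bound $\Omega(\varepsilon^{-2})$ follows from estimating the bias of a coin, with $W=|0\rangle\langle0|\otimes\I$.
Put $m=\lfloor d/t\rfloor$.
For $\varepsilon<m^{-1/2}$ this already proves the theorem, so assume $\varepsilon\ge m^{-1/2}$.

Let $r$ be a positive integer such that $\lambda=m/r$ satisfies $\lambda\ge2$ and $\lambda^t\le m$.
For $x\in[m]$ and $k\in[t]$, draw independent Haar-random projectors $\Pi_{x,k}$ of rank $r$ on $\C^m$.
Put $a_{x,k}=\lambda\Pi_{x,k}-\I$.
On a subspace of $\C^d$ of dimension $tm$, define
\[
 \rho_0=\frac{\I}{tm},\qquad \rho_x=\frac1{tm}\bigoplus_{k=1}^t\Big(\I+\frac{a_{x,k}}2\Big).
\]

\paragraph{Single copies give little information.}
For a fixed unit vector $\psi$, the variable $\sqrt\lambda\|\Pi_{x,k}\psi\|$ has mean square one.
Concentration on the sphere gives $\E\exp[cr(\sqrt\lambda\|\Pi_{x,k}\psi\|-1)^2]\le2$.
Use independence over $x$ and a net of mesh $1/m$, which has at most $(3m)^{2m}$ points.
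With probability at least $1-te^{-m}$, we obtain
\begin{equation}\label{eq:net}
 \frac1m\sum_x\big(\sqrt\lambda\|\Pi_{x,k}\psi\|-1\big)^2\le\frac{C\log m}r
 \qquad\text{for all $k$ and all unit }\psi .
\end{equation}

All our states are block diagonal.
We may therefore refine each POVM so that its elements have rank one and lie in a single block.
An outcome along $\psi$ in block $k$ has likelihood ratio $1+h_x$ between $\rho_x$ and $\rho_0$, where $h_x=\langle\psi|a_{x,k}|\psi\rangle/2\ge-1/2$.
Under $\rho_0$, $h_x$ has mean zero, and
\[
 h_x-\log(1+h_x)\le\min\{h_x^2,|h_x|\}\le C\big(\sqrt\lambda\|\Pi_{x,k}\psi\|-1\big)^2 .
\]
Let $\mathbb P_x$ be the law of the outcomes of an adaptive $n$-copy protocol on $\rho_x$.
The chain rule and Eq.~\eqref{eq:net} give
\begin{equation}\label{eq:KL}
 \frac1m\sum_x\KL(\mathbb P_0\|\mathbb P_x)\le\frac{Cn\log m}r .
\end{equation}

\paragraph{A $t$-copy observable separates the states.}
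Let $\tr$ denote the normalized trace, and define
\[
 T_x=\bigotimes_{k=1}^t\Big(\I+\frac{a_{x,k}}2\Big)-\I,\qquad \Delta=\frac1m\sum_xT_x .
\]
Let $W$ equal $\operatorname{sign}\Delta$ on the sector where the $k$th copy lies in block $k$ for every $k$, and zero elsewhere.
Then
\[
 f(\rho_x)-f(\rho_0)=t^{-t}U_x,\qquad U_x=\tr(T_x\operatorname{sign}\Delta),\qquad \frac1m\sum_xU_x=\tr|\Delta| .
\]

The $T_x$ are independent and centered, with $\|T_x\|_\infty\le\lambda^t$.
They satisfy $\tr T_x^2=s$ and $\E T_x^2=s\I$, where $s=(1+(\lambda-1)/4)^t-1=\Theta(\lambda^t)$.
Hence $\E\tr\Delta^2=s/m$.
Using $|\tr(T_xT_yT_xT_y)|\le\tr(T_x^2T_y^2)$ and $\lambda^t\le m$, we also get
\[
 \E\tr\Delta^4\le\frac{m\lambda^{2t}s+3m^2s^2}{m^4}\le C\Big(\frac sm\Big)^2 .
\]
H\"older's inequality gives $\E\tr|\Delta|\ge c\sqrt{s/m}$.

Next, $\sum_xU_x^2$ is at most the norm of the Gram matrix $(\tr T_xT_y)_{x,y}$.
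For $x\ne y$,
\[
 \tr T_xT_y=\prod_k\Big(1+\tfrac14\tr a_{x,k}a_{y,k}\Big)-1 .
\]
The variables $\tr a_{x,k}a_{y,k}$ are independent over $k$, centered, and have variance $(\lambda-1)^2/(m^2-1)$.
Thus $\E(\tr T_xT_y)^2\le C\lambda^2/m^2$.
Bounding the off-diagonal part of the Gram matrix by its Hilbert--Schmidt norm gives $\E\sum_xU_x^2\le s+C\lambda\le Cs$.

For uniformly random $x$, the variable $U_x$ therefore has mean at least $c\sqrt{s/m}$ and second moment at most $Cs/m$.
By the Paley--Zygmund inequality, it exceeds half its mean with constant probability.
For large $m$, we can thus fix projectors such that Eq.~\eqref{eq:net} holds and
\begin{equation}\label{eq:gap}
 f(\rho_x)-f(\rho_0)\ge c'\sqrt{\lambda^t/m}
\end{equation}
for a constant fraction of the indices $x$.

\paragraph{Choice of parameters.}
Let $\lambda_0=C_1(m\varepsilon^2)^{1/t}$ and $r=\lfloor m/\lambda_0\rfloor$.
Choose $C_1\ge2$ so that $c'C_1^{t/2}>2$.
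If $\varepsilon_t$ is small enough, then $2\le\lambda_0\le\lambda\le2\lambda_0$ and $\lambda^t\le m$, as required.
The gap in Eq.~\eqref{eq:gap} then exceeds $2\varepsilon$.

A successful estimator distinguishes $\rho_0$ from each of these $\rho_x$ with total variation distance at least $1/3$.
By Pinsker's inequality, the left side of Eq.~\eqref{eq:KL} is bounded below by a constant.
It follows that
\[
 n=\Omega\Big(\frac r{\log m}\Big)=\Omega\Big(\frac{d^{1-1/t}}{\varepsilon^{2/t}\log d}\Big).
\]
Choosing between this observable and the coin observable proves Theorem~\ref{thm:lower}. \qed

\end{document}
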